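# When and Why JEPA Representations Must Cluster or Memorize

Claude

*Autonomous unpublished manuscript*

## Abstract

A Joint-Embedding Predictive Architecture (JEPA) with an auxiliary head is known to separate every pair of observations that its data certify as non-bisimilar. On sparse data such certificates are scarce, and they say nothing about which observations are merged. We ask how many distinct codes a zero-loss encoder can use, and find a gap. Consider a strongly connected latent environment with $m$ actions, rendered at random into $N$ observations, with $c$ observed transitions per observation. We prove a *Cluster or Memorize* theorem: if $c>1$, every zero-loss encoder either is an exact function of the latent state on the core of the data, or uses at least $(\kappa-o(1))N$ codes. Here $\kappa=(c-1)\rho/(m-1)$, and $\rho$ is an explicit survival probability. Any smaller code budget therefore rules out unhealthy collapse on the core. This takes order $N$ transitions, whereas pairwise certificates need order $N\sqrt m$. The threshold $c=1$ is sharp, and $\kappa$ is optimal as $m\to\infty$.

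## 1 Introduction

JEPAs learn by predicting in latent space and are widely used in vision and model-based reinforcement learning [2, 3]. Yu et al. [1] explained how an auxiliary head protects them from collapse: at zero loss, two observations receive different codes whenever the data contain a common action sequence that leads them to different auxiliary values. Their counting experiment shows more than this guarantee gives. It produces exactly one cluster per count, although the clusters sometimes dissolve during training. This raises a question. *Which numbers of codes can a zero-loss encoder use on a finite dataset? Is there anything between perfect abstraction and memorization?*

The finite-data theorem of [1] examines one pair of observations at a time, as does the standard analysis of state equivalence in random automata [5]. Results on latent state decoding analyze particular algorithms that are given the number of states [6, 7]. We study all zero-loss encoders at once, in a random model of the data. Once there is more than one transition per observation, an encoder must either cluster by latent state or use linearly many codes (Thm. 1). The constraint is collective. With many actions, most pairs with equal auxiliary values can be merged by *some* zero-loss encoder (Prop. 1). Yet *every* zero-loss encoder separates almost all non-bisimilar pairs in the recurrent part of the data (Cor. 1).

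We apply the theory to an idealized counting environment (Sec. 2.3). If three quarters of the transitions are observed, an encoder that fits the dynamics and the reward uses either exactly nine codes on the core or at least $(4/9-o(1))N$ codes in total. Changing one auxiliary value in the core removes the first option.

## 2 Theoretical Characterization of JEPA on Sparse Data

Sec. 2.1 describes the environment, the data and the model. Sec. 2.2 states the dichotomy, its consequences and its sharpness. Sec. 2.3 applies it to the two auxiliary tasks of [1].

### 2.1 Setup

**Environment.** Fix a set $S$ of $K$ latent states, a set $\mathcal A$ of $m\ge2$ actions, and dynamics $\delta:S\times\mathcal A\to S$ under which every state can reach every other. Each state $s$ has its own block $\mathcal O_s$ of $n$ observations. Write $\mathcal O$ for the union of the blocks, $N=Kn$, and $s(o)$ for the state of $o$. The successors $f(o,a)$ are drawn independently and uniformly from $\mathcal O_{\delta(s(o),a)}$ and then held fixed. This gives a deterministic MDP.

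**Data.** Each pair $(o,a)$ is *observed* independently with probability $q\in(0,1]$. It then contributes $(o,a,f(o,a),p(o))$ to the dataset, where $p$ is the auxiliary function. Put $c=mq$, so that there are about $cN$ transitions. The *data graph* $G$ has an edge $o\to f(o,a)$, labelled $a$, for each observed pair. A *source* is an observation with an outgoing edge.

We call $p$ a *state function* if $p(o)=\bar p(s(o))$. In that case $o$ and $o'$ are *bisimilar* when $\bar p(\delta(s(o),w))=\bar p(\delta(s(o'),w))$ for every action word $w$. This is the largest bisimulation of the full environment [1, 4].

**Model.** A model consists of arbitrary functions $E:\mathcal O\to Z$ and $T:Z\times\mathcal A\to Z$, and a head $P$ on $Z$. The values taken by $E$ are its *codes*. The model is *consistent* if $T(E(o),a)=E(f(o,a))$ for every observed pair. It is *well-trained* if, in addition, $P(E(o))=p(o)$ for every source. This is the zero-loss condition of [1].

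Throughout, $S,\mathcal A,\delta,q$ are fixed, and "whp" means with probability tending to one as $n\to\infty$.

### 2.2 Theory

Sparse data cannot constrain every observation, since some never appear. We first name the parts of the data that matter.

**Definition 1 (Live observations and core).** An observation is *live* if an infinite walk in $G$ starts from it. Let $V$ be the set of live observations. The *core* $C$ is the set of observations reachable from the largest strongly connected component of $G$. Put $V_s=V\cap\mathcal O_s$ and $C_s=C\cap\mathcal O_s$.

Let $\rho$ be the largest root in $[0,1]$ of $\rho=1-(1-q\rho)^m$. It is positive exactly when $c>1$. In that case $V_s$, $C_s$ and $C_s\cap V$ asymptotically fill fractions $\rho$, $\nu_s$ and $\rho\nu_s$ of their block (Lemma 2), where $\nu$ is the unique positive solution of

$$\nu_s=1-\exp\Big(-q\sum_{(s',a):\,\delta(s',a)=s}\nu_{s'}\Big).\tag{1}$$

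**Definition 2 (Clustered model).** A model is *clustered* if there is a map $e:S\to Z$ with

$$E(o)=e(s(o))\ \text{ for all } o\in C,\qquad T(e(s),a)=e(\delta(s,a))\ \text{ for all } s,a.$$

A clustered model has at most $K$ codes on the core. It also predicts every unobserved transition between core observations correctly.

**Theorem 1 (Cluster or Memorize).** *Let $c>1$ and $\varepsilon>0$, and put*

$$\kappa=\frac{(c-1)\rho}{m-1}.$$

*Whp, every consistent model satisfies one of the following.*

- *(A) It is clustered.*
- *(B) It uses at least $(\kappa-\varepsilon)N$ codes, and all but $\varepsilon N$ live observations have a code shared by at most $n^\varepsilon$ observations.*

The proof is in Appx. B.1–B.3. The constant has a simple meaning. Edges outnumber vertices by about $(c-1)\rho N$ in the live part of $G$, and by at most $(m-1)k$ in a latent graph with $k$ codes. Only clustering can reduce this excess by a linear amount.

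**Corollary 1 (No Unhealthy Collapse from Sparse Data).** *Let $c>1$, $\varepsilon>0$, and let $p$ be a state function. Whp:*

1. *Every well-trained model with fewer than $(\kappa-\varepsilon)N$ codes is clustered and separates all non-bisimilar pairs in $C$. If no two latent states are bisimilar, it merges two core observations if and only if they are bisimilar.*
2. *Every well-trained model, with any number of codes, merges at most $\varepsilon N^2$ non-bisimilar pairs in $C\cap V$.*

Call a pair *protected* if no well-trained model merges it. Every pair certified by the empirical bisimulation of [1] is protected. The next statement limits that certificate and every possible refinement of it.

**Proposition 1 (Protected pairs are scarce).** *Let $c>1$, let $p$ be a state function, and let $\bar p(s)=\bar p(s')$. Whp, the fraction of protected pairs in $C_s\times C_{s'}$ is at most*

$$1-(1-q^2)^m+o(1)\le c^2/m+o(1).$$

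Protecting a constant fraction of these pairs thus takes $\Omega(N\sqrt m)$ transitions. Corollary 1 holds as soon as there are $(1+\varepsilon)N$. Both statements are proved in Appx. B.3.

**Theorem 2 (Sharpness).** *Let $p$ be independent of $G$ and take values in a fixed finite set.*

1. *If $c\le1$, whp some well-trained model uses $o(N)$ codes. If $p$ is a state function and $\bar p(s)=\bar p(s')$, this model merges $\Omega(n^2)$ pairs of sources in $\mathcal O_s\times\mathcal O_{s'}$, bisimilar or not.*
2. *Fix $c>1$ and $K$. There are constants $A,m_0$ such that, for $m\ge m_0$, whp some well-trained model is not clustered and uses at most $(1+Am^{-1/4})\kappa N$ codes. If $p$ is a state function and $\bar p(s)=\bar p(s')$, it can be chosen to merge a source in $C_s$ with a source in $C_{s'}$.*

The proof is in Appx. B.4. For $q=1$ we have $\kappa=1$, which is optimal for every $m$.

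### 2.3 How Auxiliary Tasks Affect the Number of Codes

Take the latent dynamics of the counting environment of [1]: nine counts, and two actions that add or remove an object. Our version gives every count the same number of images and freezes the resampling of positions. The threshold is $q=1/2$, and above it $\kappa=(2-1/q)^2$.

With the reward as auxiliary function, a well-trained model has exactly nine codes on the core, one per count, or at least $(\kappa-o(1))N$ codes in total. No well-trained model has, for example, $\sqrt N$ codes of which ten occur on the core.

With one independent random bit per observation as auxiliary function, clustering is impossible. The smallest well-trained model has $o(N)$ codes for $q\le1/2$ and at least $(\kappa-o(1))N$ codes for $q>1/2$. The same lower bound holds if we keep the reward and change its value at a single source in the core. Appx. C derives these predictions.

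## 3 Conclusion

**A two-sided guarantee.** The auxiliary task decides which latent states must be separated. Consistency together with a code budget forces observations of the same state to merge. The budget need not be close to the unknown number of states: anything between $K$ and $(\kappa-\varepsilon)N$ works.

**Limitations.** The results concern exact zero loss, uniformly random successors and independently sampled transitions. They do not cover approximate clusters, trajectory data or the behavior of an optimizer. For fixed $m$ and $q<1$, we do not determine the best constant in Theorem 1.

**Conclusion.** Above one transition per observation, zero-loss JEPA representations either cluster exactly on the core or memorize. This prevents unhealthy collapse on datasets too sparse for most pairs to be protected individually.

# Appendix

## A Related Work

Yu et al. [1] introduced the zero-loss condition used here. Their finite-data theorem holds for every dataset, whereas ours needs random data. In return, ours covers pairs without a certificate and also forces merging. Klindt et al. [12] study a different identifiability question, for continuous latent variables and a Gaussian regularizer.

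Minimizing the number of codes of a well-trained model is a form of state reduction for incompletely specified machines [9], a problem that is NP-hard in general [10]. Berend and Kontorovich [5] show that very few states of a complete random automaton with random labels are equivalent. This corresponds to $K=q=1$, where their error term is much smaller than ours. Carrasco and Yovine [11] study equivalence in random automata when only some continuations are admissible. Theorem 1 allows missing transitions and planted structure, and it holds for all labelings at once.

In block MDPs with stochastic latent dynamics, decoding all but a vanishing fraction of the observations takes $\omega(N)$ transitions [6]; see also [7, 8]. We use $O(N)$ transitions and deterministic latent dynamics, and we obtain exact recovery on the core only. Our conclusion applies to every zero-loss encoder within a linear code budget.

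Lemma 2 adapts standard exploration arguments for random digraphs and automata [5, 13, 14]. The union bound over short descriptions in Proposition 2 is an Occam argument [15]. Counting quotients by their excess of edges over vertices, as in Lemma 3, is familiar from random lifts [16]. The main new step is Proposition 2, which extracts a description of sublinear length from an encoder that may itself need order $N\log N$ bits.

## B Proof

Let $\Gamma(X)$ be the set of vertices reachable from $X$, and $\Gamma_J(X)$ the set reachable in at most $J$ steps. Both include $X$. A vertex $o$ is *big* if $|\Gamma(o)|\ge\log^2n$.

We reveal $G$ gradually. A vertex is *touched* if it is a starting point or the head of a revealed edge, and we only reveal transitions out of touched vertices. Implicit constants may depend on all fixed parameters.

### B.1 The data graph

Let $\mathrm{GW}(q)$ be the branching process in which each individual has a child along each action independently with probability $q$. Its survival probability is $\rho$, which is continuous in $q$. It reaches generation $L$ with probability $\rho_L\downarrow\rho$. If $mq>1$, the size of generation $J$ divided by $(mq)^J$ converges almost surely to a limit that is positive on survival [17]. We use three standard comparisons.

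**(G1)** For fixed $L$, the forward depth-$L$ neighborhoods of two given vertices agree with independent copies of $\mathrm{GW}(q)$, up to an event of probability $O(1/n)$. By Chebyshev's inequality, in any prescribed set of vertices each action-labelled tree occurs with its $\mathrm{GW}(q)$ frequency, up to $o(n)$ occurrences. In particular, the set $V^L\supseteq V$ of vertices that start a walk of length $L$ has size $(\rho_L+o(1))N$.

**(G2)** While $o(n)$ vertices are touched, an exploration that discards previously touched heads dominates $\mathrm{GW}(q')$ for every fixed $q'<q$.

**(G3)** Let $W$ be a random set with $W\subseteq V^L$ for each fixed $L$ and large $n$, and with $\Pr(o\in W)\ge\rho-o(1)$ uniformly in $o$. Then $\mathbb E|V^L\setminus W|\le(\rho_L-\rho+o(1))N$. Letting $L\to\infty$ shows that whp $|W|=(\rho+o(1))N$ and $|V\setminus W|=o(n)$. By (G2), this applies to the set of big vertices.

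**Lemma 1.** *For fixed $\eta\in(0,1)$, whp no set of at most $\eta n$ vertices receives more than $(m+1)N/\log(1/\eta)$ edges.*

*Proof.* Each edge lands in a given such set with probability at most $\eta$. A union bound over vertex sets and sets of pairs $(o,a)$ gives failure probability at most $2^N2^{mN}e^{-(m+1)N}$. ∎

**Lemma 2.** *Let $c>1$. Whp:*

- *(a) Every big vertex is live and reaches all of $C$. Also $|C_s|=(\nu_s+o(1))n$, and each $H\subseteq\mathcal A$ is the observed action set of a fraction $q^{|H|}(1-q)^{m-|H|}+o(1)$ of $C_s$.*
- *(b) Classify each action at a vertex as unobserved, leading outside $V$, or leading into $V$. In any prescribed set of vertices, the resulting patterns have, up to $o(n)$ occurrences, the frequencies of independent choices with probabilities $1-q$, $q(1-\rho)$ and $q\rho$. In particular $|V_s|=(\rho+o(1))n$, and $V$ spans $(c\rho+o(1))N$ edges.*
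- *(c) $|C_s\cap V|=(\rho\nu_s+o(1))n$.*

*Proof.* (a) Let $Q=\Gamma(X)$ with $|X|\in\{1,2\}$, and choose $\gamma>0$ with $c(1-\gamma)>1$. Until $\gamma n$ vertices are found, each explored action finds a new vertex with probability at least $q(1-\gamma)$. Hence, for $t\le\gamma n$,

$$\Pr(|Q|=t)\le\Pr\big(\mathrm{Bin}(mt,q(1-\gamma))<t\big)\le e^{-\Omega(t)}.$$

So whp every such $Q$ with at least $\log^2n$ vertices has at least $\gamma n$. Call these sets *large*.

Generate the exploration from two i.i.d. sequences per block. One supplies the action sets of its explored vertices, and the other supplies the heads of edges entering it. By the bounded differences inequality, the following hold for all $t\le mN$, except with probability $e^{-\Omega(n^{1/3})}$. Each action set occurs among the first $t$ terms its expected number of times, up to $n^{2/3}$. The first $t$ heads occupy $n(1-e^{-t/n})+O(n^{2/3})$ vertices. Thus whp, for every $X$, the densities $x_s=|Q\cap\mathcal O_s|/n$ solve (1) with error $O(n^{-1/3})$. If $Q$ is large, strong connectivity of $\delta$ then bounds every $x_s$ below by a positive constant.

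Let $x,y$ be two solutions with error at most $\zeta$ and coordinates bounded below. Suppose $r=\max_s y_s/x_s>1$. At a maximizing $s$, put $t=q\sum_{\delta(s',a)=s}x_{s'}$. By concavity,

$$r(1-e^{-t}-\zeta)\le y_s\le1-e^{-rt}+\zeta\le1-e^{-t}+(r-1)te^{-t}+\zeta .$$

So $(r-1)(1-e^{-t}-te^{-t})\le(r+1)\zeta$, and $r-1=O(\zeta)$. This proves uniqueness of $\nu$. Existence follows by taking a limit point, since big vertices exist by (G3). Every large $Q$ therefore has $\nu_sn+O(n^{2/3})$ vertices in block $s$, with the stated action frequencies. In particular, for big $o,o'$,

$$|\Gamma(o)\setminus\Gamma(o')|=|\Gamma(\{o,o'\})|-|\Gamma(o')|=O(n^{2/3}).\tag{2}$$

Every non-big vertex of $\Gamma(o)$ is reachable from a non-big child of a big vertex of $\Gamma(o)$. Hence $\Gamma(o)$ contains $\Omega(n/\log^2n)$ big vertices. By (2), any two big vertices have a common big descendant.

Choose a big $o_0$ with $\Gamma(o_0)$ minimal. The big vertices of $\Gamma(o_0)$ form a strongly connected component of size $\Omega(n/\log^2n)$. Every big vertex reaches this component and is therefore live. By (2), every other component has size $O(n^{2/3})$. Thus $C=\Gamma(o_0)$.

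(b) By (G1), the statement holds with $V^L,\rho_L$ in place of $V,\rho$. By (a) and (G3), the density of $V^L\setminus V$ tends to zero as $L\to\infty$. By Lemma 1, so does the fraction of edges entering this set.

(c) The event $V=U$ says that every vertex of $U$ has an edge into $U$, that no edge enters $U$ from outside, and that the complement of $U$ is acyclic. Therefore:

> (∗) Given $V$, the edge sets leaving distinct live vertices are independent of each other and of all other edges. Each has its original law, conditioned on containing an edge into $V$.

Given $V$ with block sizes as in (b), an action at a live vertex leads into $V$ with probability $q\rho/\rho+o(1)=q+o(1)$. Its head is then uniform in the appropriate $V_s$. So the exploration in (a), run inside $V$, has bounded increments, positive initial drift, and the same equation (1) with error $o(1)$. Whp, every set reached inside $V$ from one vertex has either fewer than $\log^2n$ elements or density $\nu_s+o(1)$ in each $V_s$. Apply this to $\Gamma(o_0)\cap V$. ∎

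### B.2 Large classes force clustering

**Proposition 2.** *Fix $c>1$ and $\beta,\eta\in(0,1)$. Whp, every consistent model in which at most $n^{1-\beta}$ codes cover at least $\eta n$ live vertices is clustered.*

*Proof.* Put

$$J=\lfloor\tfrac\beta2\log_mn\rfloor,\qquad\lambda=\tfrac\beta2\log_mc,\qquad\xi=\lambda/7,\qquad M=\lceil n^{1-3\xi}\rceil .$$

Then $0<\lambda\le\beta/2$, $m^J\le n^{\beta/2}$ and $c^J=\Theta(n^\lambda)$.

**Step 1: few seeds reach many vertices.** Partition $\mathcal O$ in advance into $O(n^{\lambda+\xi})$ groups of size at most $n^{1-\lambda-\xi}$. Let $W_o$ be the set reachable within $J$ steps from the other members of the group of $o$. Call $o$ *good* if $|\Gamma_J(o)\setminus W_o|\ge n^{\lambda-\xi}$.

Counting paths gives $\mathbb E|W_o|=O(n^{1-\xi})$ and $\Pr(o\in W_o)=O(n^{-\xi})$. Reveal $W_o$ first, and then explore $J$ generations from $o$. By (G2), with $q'$ arbitrarily close to $q$, we get $\Pr(o\text{ is good})\ge\rho-o(1)$. By (G3), whp all but $o(n)$ live vertices are good.

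Consequently, any set of $\eta n$ live vertices contains a set $X$ of $\Omega(n^{1-\lambda-\xi})$ good vertices from one group. The sets $\Gamma_J(o)\setminus W_o$, for $o\in X$, are disjoint. So $|\Gamma_J(X)|=\Omega(n^{1-2\xi})$, and therefore

$$|X|\le n^{1-\lambda},\quad\text{and for some } j\le J \text{ at least } KM \text{ vertices are at distance exactly } j \text{ from } X.\tag{3}$$

**Step 2: candidates.** Let $k_0=\lceil m^{K+2}n^{1-\beta/2}\rceil$. A *candidate* is a triple $(X,g,\hat T)$ with $|X|\le n^{1-\lambda}$, $g:X\to[k_0]$ and $\hat T:[k_0]\times\mathcal A\to[k_0]$. There are $\exp(O(n^{1-7\xi}\log n))$ candidates.

If a walk from $x\in X$ has label $w$ with $|w|\le J+K+1$, the candidate *predicts* the code $\hat T(g(x),w)$ for its endpoint. A candidate is *refuted* if it predicts two different codes for one vertex. It is *anchored* if there is a map $e:S\to[k_0]$ such that:

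- each $e(s)$ has the form $\hat T(g(x),w)$ with $|w|\le J+K$;
- $\hat T(e(s),a)=e(\delta(s,a))$ for all $s,a$;
- the code $e(s(o))$ is predicted for some big vertex $o$.

We claim that a fixed candidate satisfies (3) while being neither refuted nor anchored with probability at most $\exp(-\Omega(M^2/n))$. Since $M^2/n\ge n^{1-6\xi}$, it follows that whp no candidate does so.

**Step 3: proof of the claim.** Run breadth-first search from $X$, and stop at the first layer with at least $KM$ vertices. If there is none by depth $J$, then (3) fails. Otherwise $O(M\log n)=o(n)$ vertices are touched, and no transition out of the last layer has been revealed. Condition on this search.

Choose a set $Y$ of $M$ vertices of the last layer that lie in one block $\mathcal O_{s_0}$. Let $z_y$ be the code predicted for $y\in Y$ along the search tree. For a word $w$, let $\mu_w$ be the law of $\hat T(z_y,w)$ for uniform $y\in Y$. For each state $s$, fix a nonempty word $w_s$ of length at most $K$ with $\delta(s_0,w_s)=s$. Consider the pairs

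$$(w,w')=(w_sa,\;w_{\delta(s,a)}),\qquad s\in S,\ a\in\mathcal A.$$

Both words of a pair lead from $s_0$ to the same state.

To *probe* $y\in Y$ along such a word, reveal its walk one step at a time. Abort if a transition is unobserved or an intermediate vertex was already touched. We probe each $y$ at most once. While $o(n)$ vertices are touched, a probe is completed with conditional probability at least $\theta=q^{K+1}/2$, and its endpoint is then uniform in its block.

**Case A.** *Some pair has $\sum_z\mu_w(z)\mu_{w'}(z)\le2/3$.*

Color the codes red or blue independently and uniformly. The expectation of $\mu_w(\text{red})\,\mu_{w'}(\text{blue})$ is at least $1/12$. Fix a coloring for which both factors are at least $1/12$. There are then disjoint sets $Y_1,Y_2\subseteq Y$ of size $\lfloor M/24\rfloor$ such that $\hat T(z_y,w)$ is red on $Y_1$ and $\hat T(z_y,w')$ is blue on $Y_2$.

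Probe $Y_1$ along $w$. Each probe gives a new endpoint with conditional probability at least $\theta/2$. So there are at least $\theta|Y_1|/4$ distinct endpoints, except with probability $e^{-\Omega(M)}$. Now probe $Y_2$ along $w'$. Each probe ends at one of these endpoints with conditional probability $\Omega(M/n)$. Except with probability $e^{-\Omega(M^2/n)}$, some probe does so, and the candidate is refuted.

**Case B.** *Every pair has $\sum_z\mu_w(z)\mu_{w'}(z)>2/3$.*

Then $\mu_w$ and $\mu_{w'}$ each have an atom of mass greater than $2/3$. The two atoms coincide. Otherwise, with $z$ the atom of $\mu_w$, the sum would be at most $\mu_{w'}(z)+1-\mu_w(z)<2/3$.

Every state has an incoming transition, so we may define $e(s)$ as the atom of $\mu_{w_s}$. For each $s,a$, two majorities in $Y$ intersect, so some $y$ has both $\hat T(z_y,w_s)=e(s)$ and $\hat T(z_y,w_sa)=e(\delta(s,a))$. Hence $\hat T(e(s),a)=e(\delta(s,a))$.

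More than $2M/3$ vertices $y$ have $\hat T(z_y,w_{s_0})=e(s_0)$. Probe each along $w_{s_0}$. If the endpoint is new, explore from it until $\log^2n$ new vertices are found or the exploration dies. In total $O(M\log^2n)=o(n)$ vertices are touched. By (G2), each attempt finds a big endpoint with conditional probability at least $\theta\rho/2$. So the candidate is anchored, except with probability $e^{-\Omega(M)}$. This proves the claim.

**Step 4: conclusion.** Take a model as in the statement. Step 1 gives a set $X$ satisfying (3) whose codes are among the given ones. At most $k_0$ points of $Z$ can be obtained from the given codes by at most $J+K+1$ applications of $T$. Identify these points with elements of $[k_0]$. Put $g=E|_X$, let $\hat T=T$ on the points obtained within $J+K$ applications, and define $\hat T$ arbitrarily elsewhere.

By consistency, every prediction of this candidate is the true code. So the candidate is not refuted, and it must be anchored. We obtain $T(e(s),a)=e(\delta(s,a))$ for all $s,a$, and a big vertex $o$ with $E(o)=e(s(o))$. Consistency propagates the identity $E(u)=e(s(u))$ along edges. By Lemma 2(a), it holds on all of $C$. ∎

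### B.3 Counting codes

**Lemma 3.** *Fix $\beta\in(0,1)$. Whp, the following holds for every consistent model and every $U\subseteq\mathcal O$. If $E$ takes $k$ values on $U$, each at most $n^\beta$ times, and $U$ spans $t$ edges, then*

$$(m-1)k\ge t-|U|-2\beta mN.$$

*Proof.* There are $e^{O(N)}$ choices of $U$, of $k$, and of the $t$ pairs $(o,a)$ that give its edges. Choosing class representatives first shows that $U$ has at most $2^NN^{|U|-k}$ partitions into $k$ classes.

Fix these choices, and sort the $t$ pairs into at most $mk$ groups by class and action. Within a group, every head must lie in the class of the first head. This has probability at most $n^{-(1-\beta)(t-mk)}$. For choices that violate the inequality, the total exponent of $n$ is

$$|U|-k-(1-\beta)(t-mk)\le|U|+(m-1)k-t+\beta mN<-\beta mN.$$

The union bound is therefore $e^{O(N)}n^{-\beta mN}\to0$. ∎

*Proof of Theorem 1.* Choose small $\beta,\eta\le\varepsilon$, and take a consistent model that is not clustered. At most $Kn^{1-\beta}\le n^{1-\beta/2}$ codes are shared by more than $n^\beta$ observations. By Proposition 2, they cover fewer than $\eta n$ live vertices. This is the second assertion of (B).

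Let $U$ be the set of remaining live vertices. Lemmas 1 and 2(b) give $|U|\le(\rho+o(1))N$, and show that $U$ spans at least

$$(c\rho-o(1))N-m\eta n-\frac{(m+1)N}{\log(1/\eta)}$$

edges. For small enough $\beta$ and $\eta$, Lemma 3 gives at least $(\kappa-\varepsilon)N$ codes. ∎

*Proof of Corollary 1.* Each $C_s$ contains a source by Lemma 2(a). So a clustered, well-trained model has $P(e(s))=\bar p(s)$, and hence $P(T(e(s),w))=\bar p(\delta(s,w))$ for every word $w$. As in [1], equal codes $e(s)=e(s')$ then imply bisimilarity. Part 1 follows because the budget excludes (B).

For part 2, a model satisfying (A) merges no such pair. A model satisfying (B), with parameter $\varepsilon'$, merges at most $(\varepsilon'N)^2+Nn^{\varepsilon'}$ live pairs. Take $\varepsilon'$ small. ∎

*Proof of Proposition 1.* Suppose two observations have the same auxiliary value and no common observed action. Give them one code, and give every other observation a private code. The requirements on $T$ and $P$ do not conflict, so the pair is not protected. By Lemma 2(a), such pairs form a fraction $(1-q^2)^m+o(1)$ of $C_s\times C_{s'}$. ∎

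### B.4 Sharpness

The *unfolding* of a non-live vertex is the finite tree of walks from it, with edges labelled by actions and internal nodes labelled by $p$. In both parts of Theorem 2, we use the unfolding as the code of a non-live vertex. It determines the codes of the observed successors and, for a source, the auxiliary value.

There are boundedly many unfoldings of height less than $h$, and only $(\rho_h-\rho+o(1))N$ non-live vertices have height at least $h$. So non-live vertices use $o(N)$ codes.

*Proof of Theorem 2, part 1.* Here $\rho=0$, so $|V|=o(N)$ by (G1). Give each live vertex a private code. Fix an action $a$. By (G1), a positive fraction of each block has an unfolding that consists of a single $a$-edge. If $\bar p(s)=\bar p(s')$, all such vertices in the two blocks receive the same code. ∎

*Proof of Theorem 2, part 2.* We cover $V$ by trees and overlay isomorphic trees, so that their edges share entries of $T$. We then pack the resulting classes into codes. Note that $\rho$ is bounded below in terms of $c$ alone, since $(1-qx)^m\le e^{-cx}$.

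**Step 1: a forest.** Mark each live vertex independently with probability $m^{-1/2}$. Each unmarked live vertex chooses one of its edges into $V$ uniformly as its *parent edge*. All other edges into $V$ are *spare*. Edges from $V$ to its complement are *dead*.

For $o\in V$, let $d_o$ be its number of spare edges, and let $F_o$ be the set of actions on its parent and dead edges. By Lemma 2(b),

$$\sum_o|F_o|\le(c+o(1))N,\qquad\sum_od_o\le\big((c-1)\rho+m^{-1/2}+o(1)\big)N.\tag{4}$$

Call $o\in V$ *exceptional* if its out-degree exceeds $m^{1/4}$, or if it has a dead edge to an unfolding of height at least $h$. With $j=\lceil m^{1/4}\rceil$, the number of exceptional vertices is at most

$$\big(c^j/j!+c(\rho_h-\rho)+o(1)\big)N.$$

In the graph of parent edges, *discard* each component that contains a cycle, an exceptional vertex, or more than $L$ vertices.

To bound the loss, condition on $V$, on all edges with non-live heads, and on all out-degrees. By (∗), the marks and parent edges of different vertices are independent. A parent edge hits any given vertex with probability at most $2/(\rho n)$.

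The chain of parent edges from a vertex has at most $\sqrt m$ vertices in expectation, and it runs into a cycle with probability $O(1/n)$. Revealing two chains in turn shows that they meet with probability at most $4m/(\rho n)$. So the component of any given vertex has expected size at most $\Lambda=1+4Km/\rho$. The expected number of discarded vertices is therefore at most

$$\Lambda\big(c^j/j!+c(\rho_h-\rho)+1/L+o(1)\big)N.$$

This is less than $N/m^2$ if we take $m$ large, and then $h$ and $L$ large. Changing the mark or parent edge of one vertex changes the number discarded by at most $4L$. By bounded differences, whp at most $2N/m^2$ vertices are discarded. Give them private codes.

**Step 2: overlaying trees.** The *type* of a remaining component is its isomorphism class as a rooted, action-labelled tree. At each vertex, the type also records $p(o)$, $d_o$, and the dead edges with the codes of their heads. There are boundedly many types. Fix an isomorphism from each component to a representative of its type.

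Condition also on the marks and parent edges. By (∗), the sets of spare actions are independent. The set at $o$ is a $d_o$-subset $D$ of $\mathcal A\setminus F_o$, with probability proportional to $\prod_{a\in D}|V_{\delta(s(o),a)}|$. By Lemma 2(b), this law is asymptotically uniform. So within each type, all possible assignments of spare sets to the vertices occur equally often, up to $o(N)$.

Let $b=\lfloor\sqrt m\rfloor$. For each type, list all $b$-tuples of assignments whose spare sets are pairwise disjoint at every vertex. The list is nonempty because $|F_o|+bd_o\le m^{3/4}$. By symmetry, every assignment appears in it equally often.

Repeat this list as often as the available components allow. This groups all but $o(N)$ components into batches of $b$. Give private codes to the vertices of the leftover components. Within each batch, merge corresponding vertices into one *class*.

The members of a class agree on $p$, on the action and target class of the parent edge, and on the actions and target codes of the dead edges. Their spare edges all use different actions. So the classes impose no conflicting requirements on $T$ or $P$.

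**Step 3: packing classes.** For $i+d\le m^{1/4}$, let $n_{\ell,i,d}$ count the live vertices with $p(o)=\ell$, $|F_o|=i$ and $d_o=d$. Apply Lemma 2(b) to the level sets of $p$. Among these vertices, $F_o$ is equidistributed over the $i$-subsets of $\mathcal A$, up to $o(N)$.

A class with these parameters uses $r=i+bd$ actions, where $1\le r\le m^{3/4}$. By the symmetry of the lists in Step 2, its $bd$ spare actions are equidistributed given $F_o$. Hence each $r$-set is the action set of at most

$$\frac{n_{\ell,i,d}}b\cdot\frac{\binom ri}{\binom mi\binom{m-i}{bd}}+o(N)=\frac{n_{\ell,i,d}}{b\binom mr}+o(N)$$

such classes.

Classes with equal auxiliary values and disjoint action sets can share a code. The list of all families of $\lfloor m/r\rfloor$ disjoint $r$-sets covers every $r$-set equally often. Repeating it packs these classes into at most

$$\frac{n_{\ell,i,d}}{b\lfloor m/r\rfloor}+o(N)\le\frac{n_{\ell,i,d}\,(i/b+d)}{m-m^{3/4}}+o(N)$$

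codes. Summing and using (4), we obtain a well-trained model whose number of codes is at most

$$\left(\frac{(c-1)\rho+m^{-1/2}+c/b}{m-m^{3/4}}+\frac2{m^2}+o(1)\right)N\le(1+Am^{-1/4})\kappa N.$$

No code covers more than $bm$ live vertices. By Lemma 2(c), the model is not clustered.

Finally, suppose $\bar p(s)=\bar p(s')$. By Lemma 2(a), there are $o\in C_s$ and $o'\in C_{s'}$ with observed action sets $\{a\}$ and $\{a'\}$, where $a\ne a'$. If either lies in a batched component, give that component private codes instead. This adds at most $2L$ codes. The codes of $o$ and $o'$ now use only the actions $a$ and $a'$ respectively, so they can be merged. ∎

## C Theory's Prediction

The counting environment has $S=\{0,\dots,8\}$, with $\delta(s,\mathrm{inc})=\min(s+1,8)$ and $\delta(s,\mathrm{dec})=\max(s-1,0)$. The reward is $\bar p(s)=\mathbf 1\{s=4\}$.

**Corollary 2 (Nine codes or linearly many).** *Let $q>1/2$. Whp, every well-trained model for the reward has exactly nine codes on the core, one per count, or uses at least $((2-1/q)^2-o(1))N$ codes.*

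*Proof.* The dynamics are strongly connected. The shortest word taking $s$ to $4$ takes no other count to $4$, so no two counts are bisimilar, as also shown in [1]. Solving $\rho=1-(1-q\rho)^2$ gives $\rho=(2q-1)/q^2$, and hence $\kappa=(2-1/q)^2$. Apply Corollary 1. ∎

**Corollary 3 (Auxiliary functions that force memorization).** *In any environment of Sec. 2.1, let $k_{\min}$ be the least number of codes of a well-trained model.*

1. *If $c>1$, whp $k_{\min}\ge(\kappa-o(1))N$ simultaneously for all $p$ that are nonconstant on the sources of some $C_s$.*
2. *Let $p$ consist of independent fair bits. If $c\le1$, whp $k_{\min}=o(N)$. If $c>1$, the bound in part 1 holds whp, and for $m\ge m_0$ also $k_{\min}\le(1+Am^{-1/4})\kappa N$.*

*Proof.* A clustered model gives all sources of $C_s$ one code, so it cannot fit a function $p$ as in part 1. Theorem 1 gives the lower bound. Each $C_s$ has linearly many sources, so independent bits are whp nonconstant on them. The upper bounds are Theorem 2. ∎
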